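# TERMINATION OF WOLFE'S NEAREST-POINT ALGORITHM: A PROOF BY CONVEXITY

Claude

*Autonomous unpublished manuscript*

A short proof is given that Wolfe's algorithm, run in exact arithmetic with any admissible choices, finds the point of least Euclidean norm in the convex hull of a finite set in finitely many steps. The descent of the algorithm is deduced from the convexity of one open ball, without normal equations. The same idea shows that every major cycle does at least as well as an exact line search toward the entering point.

## 1. Introduction

The main result of Wolfe's paper [10] is that his algorithm for the nearest point of a polytope terminates with the solution. The algorithm passes from one simplex to another, and there are only finitely many, so the thing to prove is that each passage brings the current point strictly nearer the origin. The delicate moment comes just after a new vertex is adjoined. The current point then lies on the boundary of the enlarged simplex, and if its first move were directed outward the algorithm could cycle.

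Wolfe's proof uses the orthogonality of the current point to its flat, and treats cycles with and without deletions in turn. It states, without a separate argument, that the first move enters the simplex. The shortest later accounts we know are the sketches of Chakrabarty, Jain and Kothari [1] and De Loera, Haddock and Rademacher [2]. They also rest on orthogonality, and they too take the first move for granted. The recent paper [3] refers to [10] and [2] for the descent. For nonnegative least squares, Lawson and Hanson [9, Chapter 23] settle the corresponding point by an orthogonal factorization. Fujishige, Kitahara and Végh [5] have a short termination proof for related methods in which each cycle begins with an explicit descent step.

We replace the descent argument by one observation. The open ball of points better than the current one is convex and misses the current flat, so it cannot reach both sides of that flat within the enlarged one. The concluding count of simplices is Wolfe's. His proof is already brief, and our gain is a complete proof with fewer ingredients.

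Section 2 fixes the notation, and Section 3 contains the algorithm and the whole proof. The remaining sections are supplements: Section 4 measures the progress of a cycle, and Section 5 treats other objective functions.

## 2. Preliminaries

Let $P$ be a nonempty finite set in Euclidean $n$-space. For nonempty $Q\subseteq P$, write $A(Q)$ for the affine hull, $C(Q)$ for the convex hull, and $\mathrm{Nr}\,Q$ for the point of least norm in $C(Q)$. The closed segment joining $X$ and $Y$ is $\overline{XY}$.

When $Q$ is affinely independent, each $x\in A(Q)$ is a unique affine combination of the points of $Q$. The coefficients, called the *weights* of those points at $x$, are affine functions of $x$. They are all nonnegative exactly on $C(Q)$, and all positive exactly on its relative interior. Such a $Q$ is a *corral* if all weights at $\mathrm{Nr}\,Q$ are positive.

The only formula we need is

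$$|X+t(x-X)|^2=|X|^2+2t\,(X^{\mathrm T}x-|X|^2)+t^2|x-X|^2. \tag{2.1}$$

## 3. The algorithm and its termination

Here is the algorithm of [10, Section 3], with its geometric tests expressed by inner products and weights. Arithmetic is exact.

*Step 0.* Take for $X$ a shortest member of $P$, and put $Q=\{X\}$.

*Step 1.* Stop if $X^{\mathrm T}p\ge |X|^2$ for every $p\in P$. If not, adjoin to $Q$ any $p\in P$ with $X^{\mathrm T}p<|X|^2$.

*Step 2.* Find the point $Y$ of least norm in $A(Q)$. If all weights at $Y$ are positive, move $X$ to $Y$ and go to Step 1.

*Step 3.* Move $X$ along $\overline{XY}$ as far as it can go within $C(Q)$. Remove from $Q$ any one point whose weight at the new $X$ is zero, and go to Step 2.

A *major cycle* runs from one entry to Step 1 to the next, and each execution of Step 3 is a *minor cycle*. Step 3 always finds a zero weight: either $X$ has reached $Y$, which failed the test of Step 2, or a vanishing weight has stopped it. Removing such a point keeps $X$ in $C(Q)$, so $Q$ is never empty.

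**Theorem 3.1** (Wolfe). *Whatever choices are made, the algorithm stops after finitely many steps with $X=\mathrm{Nr}\,P$. The set $Q$ is always affinely independent. At each entry to Step 1 it is a corral with $X=\mathrm{Nr}\,Q$, and each major cycle strictly reduces $|X|$.*

**Proof.** We show that at each entry to Step 1,

$(*)$ $Q$ is affinely independent, $X$ has least norm in $A(Q)$, and all weights at $X$ are positive.

This holds after Step 0. Suppose it holds for $Q_0,X_0$, and that $p$ is adjoined. The ball

$$B=\{x:|x|<|X_0|\}$$

misses $A(Q_0)$. By (2.1) with small $t>0$, it contains a point $U$ of $\overline{X_0p}$. Hence $p\notin A(Q_0)$, so $Q_0\cup\{p\}$ and its subsets are affinely independent.

*$X$ enters $B$.* The first $Y$ has $|Y|\le|U|$, so $\overline{UY}$ lies in $B$ and misses $A(Q_0)$. The weight of $p$ is positive at $U$ and vanishes only on $A(Q_0)$, so it is positive at $Y$. The other weights are positive at $X_0$. Thus all weights are positive on $\overline{X_0Y}$ just beyond $X_0$, and the first move, in Step 2 or 3, takes $X$ to a point of $\overline{X_0Y}$ other than $X_0$. That point is in $B$, since $Y$ is.

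*$X$ stays in $B$.* If $X\in B$, the next $Y$ is in $B$ because $|Y|\le|X|$, and then so is all of $\overline{XY}$.

Step 3 shrinks $Q$, so we return to Step 1, with $(*)$ restored and $|X|<|X_0|$. By $(*)$, $Q$ determines $|X|$ there. Hence no $Q$ occurs there twice, and the algorithm stops. At the stop, $X^{\mathrm T}x\ge|X|^2$ for all $x\in C(P)$, and (2.1) with $t=1$ gives $|x|^2\ge|X|^2+|x-X|^2$. Therefore $X=\mathrm{Nr}\,P$. ∎

For comparison, the argument of [10, 1, 2], written out in full, takes these steps:

1. It establishes that the least-norm point of a flat is orthogonal to the flat.
2. It applies this to the old flat to obtain affine independence.
3. It applies this to the new flat to obtain $Y\ne X_0$, and deduces $|Y|<|X_0|$ from uniqueness of the minimizer.
4. It determines the sign of the weight of $p$ at $Y$, by a further calculation which those accounts omit.
5. It follows the norm down the successive segments.

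In the proof above, step 1 is absent, and the conclusions needed from steps 2–5 are all read from the ball $B$. Neither uniqueness of $Y$ nor any lemma of [10] is used.

Wolfe's two bounds on minor cycles follow by counting. A major cycle adds one point to $Q$ and a minor cycle removes one, so minor cycles never outnumber the major cycles begun. Also, a major cycle ends with $X$ shorter than every member of $P$, hence with at least two points in $Q$. It therefore contains at most $\dim C(Q_0)$ minor cycles. Only this last bound depends on the choice made in Step 0; Theorem 3.1 holds from any starting member of $P$.

## 4. Progress in a major cycle

Chakrabarty, Jain and Kothari [1, Section 3.1] estimate the decrease in major cycles having at most one minor cycle, and leave the other cycles open. The estimate of Lacoste-Julien and Jaggi [8, Theorem 1] likewise excludes cycles in which $Q$ becomes smaller. We obtain a bound for every cycle, which we have not seen elsewhere, by confining $X$ to the shadow of a ball lit from $p$.

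**Theorem 4.1** (Line search). *If a major cycle begins at $X_0$, adjoins $p$, and ends at $X_1$, then $|X_1|\le|u|$ for every $u\in\overline{X_0p}$.*

**Proof.** From its first move on, $X$ lies in $B$ and thus outside $A(Q_0)$. Since $X\in C(Q)$, the point $p$ is never removed during the cycle (compare [1, Lemma 4]).

Let $u=(1-t)X_0+tp$ with $0\le t<1$, and put

$$K=\{y:|y|\le|u|\},\qquad W=\{p+s(y-p):y\in K,\ s\ge1\}.$$

The set $W$ contains $K$. It contains $X_0$, as we see by taking $y=u$ and $s=1/(1-t)$. It is convex, because a convex combination of $s(y-p)$ and $s'(y'-p)$ has the form $s''(y''-p)$ with $s''$ between $s$ and $s'$ and $y''\in\overline{yy'}$.

Suppose $X\in W$ on entry to Step 2. Then $\overline{pX}$, which lies in $A(Q)$, meets $K$. So $Y\in K$, whence $\overline{XY}\subseteq W$ and the next $X$ is in $W$. By induction every $Y$ of the cycle is in $K$, including the last, which is $X_1$. The case $u=p$ follows by continuity. ∎

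The usual estimate for the Frank–Wolfe method [4, 7] now applies cycle by cycle. The order $1/k$ was already known for Wolfe's algorithm [1, 8], by arguments that count the exceptional cycles separately.

**Corollary 4.2.** *Suppose Step 1 always chooses $p$ to minimize $X^{\mathrm T}p$ over $P$. Let $D$ be the diameter of $P$, and $X^k$ the point reached after $k\ge1$ major cycles. Then*

$$|X^k|^2-|\mathrm{Nr}\,P|^2\le \frac{4D^2}{k+2}.$$

**Proof.** Call the left side $h_k$, with $X^0$ the starting point. For $X=X^k$, the choice of $p$ and (2.1) with $x=\mathrm{Nr}\,P$, $t=1$ give

$$2(X^{\mathrm T}p-|X|^2)\le 2(X^{\mathrm T}\mathrm{Nr}\,P-|X|^2)\le-h_k.$$

Theorem 4.1 and (2.1) then yield $h_{k+1}\le(1-t)h_k+t^2D^2$ for $0\le t\le1$. Take $t=2/(k+2)$. This gives $h_1\le D^2$, and inductively $h_{k+1}\le 4D^2(k+1)/(k+2)^2\le4D^2/(k+3)$. ∎

## 5. Other objective functions

Let $f$ be convex and differentiable on the whole space, and suppose it attains a minimum on $A(Q)$ for each nonempty $Q\subseteq P$. Start from any member of $P$. In Step 1, adjoin any $p$ with $\nabla f(X)^{\mathrm T}(p-X)<0$, and stop if there is none. In Step 2, let $Y$ be any minimizer of $f$ on $A(Q)$.

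This algorithm stops after finitely many steps at a minimizer of $f$ on $C(P)$. The proof is that of Theorem 3.1, with $f$ in place of the norm and $B=\{x:f(x)<f(X_0)\}$. The first use of (2.1) becomes the definition of the derivative. The second becomes the inequality $f(x)\ge f(X)+\nabla f(X)^{\mathrm T}(x-X)$. Theorem 4.1 carries over as well, with $K=\{y:f(y)\le f(u)\}$.

This extension is proposed in [10, Section 11], and von Hohenbalken [6] gave a finite algorithm of the same kind for certain pseudoconvex objectives. We know that work only through its description in [10], and reasoning with convex level sets may well occur there. We claim no novelty for termination in this wider setting.
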